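\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{condL}{Condition L}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{A Direct Proof of the Asymptotics of the\\ ReLU-Based Maximum Score Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the $n^{-s/(2s+1)}$ convergence rate and the asymptotic normality of the ReLU-based maximum score estimator of Chen, Gao and Wen (2025). It covers kernel and series first stages over their entire range of tuning parameters. The first-order condition compares two weighted counts of observations. Each count is monotone in a threshold, so it can be linearized by bracketing and one leave-one-out variance bound. The rate and the limit law then follow together, without entropy bounds, differentiation of surface integrals or an argmax theorem. We spell out regularity conditions that the original proof uses implicitly, correct the normalization of the limit, and show by example that the kernel result needs a condition on boundary bias.
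\end{abstract}

\section{Introduction}

The maximum score method of Manski (1975, 1985) estimates the unit vector $\theta_0\in\R^d$ in the binary choice model
\begin{equation}\label{eq:model}
y_i=\ind\{X_i'\theta_0\ge\epsilon_i\},\qquad \operatorname{med}(\epsilon_i\mid X_i)=0,
\end{equation}
from the fact that $h_0(x):=\E[y_i-\frac12\mid X_i=x]$ has the sign of $x'\theta_0$. Chen, Gao and Wen (2025, henceforth CGW) express this fact through the rectified linear unit (ReLU) $[t]_+:=\max(t,0)$. Given a nonparametric estimator $\hat h$ of $h_0$ from the same sample, their ReLU-based maximum score (RMS) estimator $\hat\theta$ maximizes
\[
\hat Q(\theta):=\frac1n\sum_{i=1}^n g\bigl(X_i'\theta,\hat h(X_i)\bigr),\qquad
g(t,h):=\bigl[h-[-t]_+\bigr]_++\bigl[-h-[t]_+\bigr]_+,
\]
over the unit sphere. Their main results, Theorems 2 and 3, say that $\hat\theta$ is asymptotically normal and converges at the rate of a one-dimensional nonparametric regression, although $\hat h$ is $d$-dimensional.

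This paper gives a simpler proof of these results. CGW split the criterion into four terms. Two are bounded by maximal inequalities, one of which runs over a smoothness class assumed to contain $\hat h$. The other two are expanded to second order by differentiating integrals over moving regions. The rate then comes from a theorem of Delsol and Van Keilegom (2020), and the limit law from an argmax theorem of van der Vaart and Wellner (1996). We start instead from the identity
\begin{equation}\label{eq:identity}
g(t,h)=[t+h]_+-[t]_++[-h]_+=|h|-\min(|h|,|t|)\,\ind\{ht<0\},
\end{equation}
which is checked by cases. By the first expression, the first-order condition compares the sum of the $X_i$ with $X_i'\hat\theta+\hat h(X_i)>0$ to the sum of the $X_i$ with $X_i'\hat\theta>0$. On each line parallel to $\theta_0$, each inequality is nearly a threshold rule, and every approximation error can be absorbed by moving the threshold a little. What remains is to count the observations between a random threshold and the hyperplane $x'\theta_0=0$, which takes one variance calculation. The only tools we quote beyond elementary probability are the inequalities of Bernstein and Hoeffding and Lindeberg's central limit theorem.

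The estimator, the results and the variance formula are due to CGW, whose decomposition follows Gao and Xu (2022). We know of no other proof. The rate is that of Horowitz (1992). Chen and Gao (2026) study integrals over submanifolds in general, and Liu, Liu, Sasaki and Wan (2026) obtain root-$n$ asymptotics for a different, surrogate criterion under further conditions on the model.

Our ingredients also have precedents. Writing a ramp as a difference of two hinges is familiar in classification (Collobert et al., 2006). Counting ties in a first-order condition comes from quantile regression (Koenker and Bassett, 1978), and linearizing by monotonicity goes back to Bahadur (1966). Dyadic scales are used as in Huber (1967). The variance calculation is the ``double centering'' of Chen, Syrgkanis and Austern (2022), who trace it to work on cross-validation. The series expansion follows Belloni et al.\ (2015) and Chen and Christensen (2015), and the variances of the leading terms are computed along the lines of Newey (1994) and CGW. Our contribution is the reduction that makes these devices sufficient.

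Section \ref{sec:main} states the results and lays out the argument. Section \ref{sec:boundary} discusses boundary bias, and Section \ref{sec:conclusion} concludes. The appendix contains all proofs.

\section{Binary Choice Model}\label{sec:main}

\subsection{Setup and Main Results}

Let $d\ge2$, $Y_i:=y_i-\frac12$ and $W_i:=(X_i,Y_i)$, and let $\hat\theta$ be any measurable maximizer of $\hat Q$. Let $H:=\{z:z'\theta_0=0\}$, with $(d-1)$-dimensional Lebesgue measure $dz$. We write
\[
x=z+u\theta_0,\qquad X_i=Z_i+U_i\theta_0,\qquad z,Z_i\in H.
\]

\begin{assumption}\label{as:model}
For some finite $M>0$:
\begin{itemize}
\item[(a)] The data are i.i.d.\ from \eqref{eq:model}, with $\|\theta_0\|=1$.
\item[(b)] The support $\cX$ of $X_i$ is a compact subset of the unit ball with $0$ in its interior. The density $p$ of $X_i$ lies in $[1/M,M]$ on $\cX$ and is zero elsewhere.
\item[(c)] The conditional density $f(\epsilon|x)$ of $\epsilon_i$ is positive and Lipschitz on $[-1,1]\times\cX$.
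\item[(d)] $\int_H|p(z+u\theta_0)-p(z)|\,dz\le M|u|$ for all $u\in\R$.
\end{itemize}
\end{assumption}

Parts (a)--(c) are contained in CGW's Assumption 1. Part (d) replaces the bound on the derivative of $p$ that they use in proving their Lemma 4. It holds if $\cX$ is convex and $p$ is Lipschitz on $\cX$.\footnote{The gauge function of $\cX$ is then Lipschitz, so the $z\in H$ for which exactly one of $z$ and $z+u\theta_0$ lies in $\cX$ form a set of measure $O(|u|)$.}

\begin{assumption}[First Stage]\label{as:first}
For some $s>0$, one of the following holds.
\begin{itemize}
\item[(a)] $\hat h(x)=\sum_jK_b(X_j-x)Y_j/\sum_jK_b(X_j-x)$, where $K_b(v):=b^{-d}K(v/b)$. The kernel is Lipschitz with integrable gradient, $\int K=1$, and $|K(v)|\le M(1+\|v\|)^{-d-1}$. The functions
\[
p_b(x):=\E K_b(X-x),\qquad m_b(x):=\E\bigl[K_b(X-x)\{h_0(X)-h_0(x)\}\bigr]
\]
satisfy $p_b\ge1/M$ on $\cX$ and
\begin{equation}\label{eq:bias}
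|m_b(x)|\le Mb^s\qquad\text{for }x\in\cX\text{ with }|x'\theta_0|\le1/M.
\end{equation}
\item[(b)] $\hat h$ is the least squares fit of $Y$ on the $J^d$ tensor products of $\phi=(\phi_1,\dots,\phi_J)'$, an orthonormal system on an interval $\mathcal I$ with $\cX\subseteq\mathcal I^d$, and $b:=1/J$. The vector $\phi$ has norm at most $MJ^{1/2}$ and Lipschitz constant at most $MJ^{3/2}$. The population Gram matrix of the tensor products has eigenvalues at least $1/M$. In the supremum norm on $\cX$, the distance from $h_0$ to their span is $O(b^s)$, and the empirical projection $\Pi_n$ onto the span has operator norm $O_p(1)$.
\end{itemize}
\end{assumption}

CGW's proof takes from the literature uniform rates for $\hat h$ and $\nabla\hat h$, with bias $O(b^s)$ on all of $\cX$. Their Assumption 2 does not list the conditions behind those rates, so we have written out the usual ones: the regularity of $K$ and $\phi$, the uniform lower bounds on $p_b$ and the Gram matrix, and the bias bound \eqref{eq:bias}, which we need only near $H$. The conditions on $\phi$ are standard for splines and smooth wavelets. We do not claim that each condition is necessary, but Section \ref{sec:boundary} shows that the kernel results are false if \eqref{eq:bias} is simply dropped.

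We do not use CGW's Assumption 3(i), which asks that the derivatives of $\hat h$ up to order $d+1$ be uniformly bounded. For a kernel estimator the highest of these typically has variance of order $1/(nb^{3d+2})$, which may diverge under their bandwidth condition
\begin{equation}\label{eq:band}
b=b_n\to0,\qquad nb^{2d+1}/(\log n)^2\to\infty .
\end{equation}

\begin{thm}[Convergence Rate]\label{thm:rate}
Under Assumptions \ref{as:model} and \ref{as:first} and \eqref{eq:band},
\[
\|\hat\theta-\theta_0\|=O_p\bigl(b^s+(nb)^{-1/2}\bigr).
\]
If $s>d$, then $b\asymp n^{-1/(2s+1)}$ satisfies \eqref{eq:band} and gives $\|\hat\theta-\theta_0\|=O_p(n^{-s/(2s+1)})$.
\end{thm}

To state the limit law, define
\[
\omega(z):=\frac{z\,p(z)}{1+f(0|z)},\qquad
V:=\int_H\frac{f(0|z)}{1+f(0|z)}\,zz'p(z)\,dz,
\]
where any expression with a factor $p(z)$ is zero off $\cX$. Since $0$ is interior to $\cX$, the matrix $V$ is positive definite on $H$, and $V\theta_0=0$. Let $V^-$ be its Moore--Penrose inverse. For the kernel estimator, let
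\begin{equation}\label{eq:Omega}
\Omega:=\frac14\int_\R G(t)^2dt\int_H\frac{zz'p(z)}{(1+f(0|z))^2}\,dz,\qquad G(t):=\int_HK(z+t\theta_0)\,dz .
\end{equation}
For the series estimator, let $B(x)$ be the vector of tensor products, transformed linearly so that $\E B(X)B(X)'=I$, and let
\begin{equation}\label{eq:OmegaSeries}
\Omega_n:=b\,A'\,\E\bigl[(Y-h_0(X))^2B(X)B(X)'\bigr]A,\qquad A:=\int_HB(z)\omega(z)'dz .
\end{equation}
As in CGW, $\Omega$ then denotes $\lim\Omega_n$. We show that $\Omega_n$ is bounded. If it does not converge, the next theorem holds along every subsequence on which it does.

\begin{thm}[Asymptotic Normality]\label{thm:normal}
Under Assumptions \ref{as:model} and \ref{as:first} and \eqref{eq:band}, if $b=o(n^{-1/(2s+1)})$, then
\[
\sqrt{nb}\,(\hat\theta-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,V^-\Omega V^-).
\]
\end{thm}

CGW's Theorem 3 is printed with the factor $n^{s/(2s+1)}$. Under undersmoothing the correct factor is $\sqrt{nb}$, which is also the one in their proof.

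\subsection{Outline of the Asymptotic Theory}

We maintain Assumption \ref{as:model} and \eqref{eq:band}, take $n$ large, and write $C$ for constants that do not depend on $n$ or on the points at which functions are evaluated. Put
\[
\Delta:=\hat\theta-\theta_0,\qquad \sigma:=\frac1{\sqrt{nb}},\qquad a:=\sqrt{\frac{\log n}{nb^d}} .
\]
Here $\sigma$ is the target rate and $a$ is the size of the first-stage noise. Condition \eqref{eq:band} gives
\begin{equation}\label{eq:orders}
\sigma\to0,\qquad a/b\to0,\qquad n^{-1/2}+a^2/b=o(\sigma).
\end{equation}

\subsubsection{The First-Order Condition}

For $\lambda\in\{0,1\}$, consider the weighted count
\[
S_\lambda:=\frac1n\sum_{i=1}^nX_i\Bigl[\ind\{X_i'\hat\theta+\lambda\hat h(X_i)>0\}-\ind\{U_i>0\}\Bigr].
\]
By \eqref{eq:identity}, $S_1-S_0$ is the gradient of $\hat Q$ at $\hat\theta$, apart from ties.

\begin{lem}\label{lem:foc}
(i) Almost surely, $\|(I-\hat\theta\hat\theta')(S_1-S_0)\|\le d/n$.

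(ii) If $\max_i|\hat h(X_i)-h_0(X_i)|=o_p(1)$, then $\Delta=o_p(1)$.
\end{lem}

\subsubsection{The First Stage}

Both first stages are, up to a small error, averages of independent terms. Call a function $\varphi$ of one observation \emph{admissible} if
\[
\E\varphi(W)=0,\qquad |\varphi|\le Cb^{-d},\qquad \E\varphi(W)^2\le Cb^{-d}.
\]
Given a nonrandom function $\psi=\psi_n$, let $\nu(x):=\frac1n\sum_j\psi(x,W_j)$, and let $\nu_i(x)$ be the same expression without the term $j=i$.

\begin{condL}
There is a function $\psi$ such that:
\begin{itemize}
\item[(i)] $\psi(x,\cdot)$ and $b\{\psi(x,\cdot)-\psi(\tilde x,\cdot)\}/\|x-\tilde x\|$ are admissible for all $x\ne\tilde x$ in $\cX$.
\item[(ii)] $\max_i|\hat h(X_i)-h_0(X_i)|=o_p(1)$, and
\[
R:=\max_{i:\,|U_i|\le1/M}|\hat h(X_i)-h_0(X_i)-\nu_i(X_i)|=O_p(b^s+a^2).
\]
\item[(iii)] $\Omega_n:=b\,\E\zeta(W)\zeta(W)'$ is bounded, where $\zeta(W):=\int_H\psi(z,W)\omega(z)\,dz$.
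\end{itemize}
\end{condL}

\begin{lem}\label{lem:first}
Assumption \ref{as:first} implies Condition L. In case (a), $\Omega_n$ converges to \eqref{eq:Omega}. In case (b), $\Omega_n$ equals \eqref{eq:OmegaSeries}.
\end{lem}

\subsubsection{Counting Observations near the Hyperplane}

Let $\chi$ be the distribution function of the uniform law on $[-a^2,a^2]$. For real $c$ and $\tilde c$,
\begin{gather}
\chi(c-a^2)\le\ind\{c>0\}\le\chi(c+a^2),\label{eq:chi1}\\
\int_\R[\chi(u+c)-\ind\{u>0\}]\,du=c,\qquad
\int_\R[\chi(u+c)-\chi(u+\tilde c)]^2du\le\frac{(c-\tilde c)^2}{2a^2}.\label{eq:chi2}
\end{gather}
Let $w(x)$ be either $1$ or one plus a coordinate of $x$, so that $w\ge0$ on $\cX$. Let $\varphi(z,\cdot)$, $z\in H$, be a measurable family of admissible functions. Put $\mu(z):=\frac1n\sum_j\varphi(z,W_j)$, and let $\mu_i$ omit the term $j=i$. For a bounded measurable $\tau:H\to\R$, define
\[
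D(\tau):=\frac1n\sum_{i=1}^nw(X_i)\Bigl[\chi\bigl(U_i+\mu_i(Z_i)+\tau(Z_i)\bigr)-\ind\{U_i>0\}\Bigr]-\int_H(\mu+\tau)\,wp\,dz .
\]
This is the error made in replacing the count in a thin layer by the integral of its signed thickness.

\begin{lem}\label{lem:count}
(i) For nonrandom $\tau$, $\E|D(\tau)|\le C(n^{-1/2}+a^2+\|\tau\|_\infty^2)$, with $C$ independent of $\tau$.

(ii) If $\ell:H\to\R^{d+1}$ is fixed, bounded and measurable, and $\hat\gamma=o_p(1)$ is any random vector, then $D(\ell'\hat\gamma)=o_p(\sigma+\|\hat\gamma\|)$.
\end{lem}

Part (i) is the variance calculation, and part (ii) follows from it by monotonicity.

\subsubsection{Convergence Rate and Asymptotic Normality}

Near $H$, the quantity $x'\hat\theta+\lambda\hat h(x)$ is close to $(1+\lambda f(0|z))u+z'\Delta+\lambda\nu(z)$. Solving for $u$ gives the thickness of the layer counted by $S_\lambda$. Write $r_n$ for any quantity of size $O_p(b^s)+o_p(\sigma+\|\Delta\|)$.

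\begin{lem}\label{lem:score}
Under Condition L, for $\lambda\in\{0,1\}$,
\[
S_\lambda=\int_H\frac{z'\Delta+\lambda\nu(z)}{1+\lambda f(0|z)}\,z\,p(z)\,dz+r_n .
\]
\end{lem}

Subtracting the two cases gives $S_1-S_0=L_n-V\Delta+r_n$, where $L_n:=\frac1n\sum_j\zeta(W_j)$. Lemma \ref{lem:foc} turns this into the linear representation
\begin{equation}\label{eq:linear}
\hat\theta-\theta_0=V^-L_n+O_p(b^s)+o_p(\sigma),
\end{equation}
which yields both theorems (Appendix \ref{app:thm}).

\section{Boundary Bias of the Kernel First Stage}\label{sec:boundary}

A higher-order kernel does not reduce the bias of the Nadaraya--Watson estimator near the boundary of $\cX$. There the bias is generally of order $b$ on a layer of width $b$, and $H$ crosses that layer. This can shift $\hat\theta$ by an amount of order $b^2$, however smooth the model is.

\begin{prop}\label{prop:example}
There is a model with $d=2$, with $X_i$ uniform on a rectangle, and with $\epsilon_i$ independent of $X_i$ and having a smooth positive density, for which the following holds. For some even, Lipschitz, compactly supported product kernel of order $s=4$ with positive fourth moment, $\hat\theta-\theta_0$ is not $o_p(b^2)$ whenever $n^{-1/8}\le b\le n^{-1/9}$.
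\end{prop}

The example satisfies CGW's Assumptions 1 and 2(a), and all of our conditions except \eqref{eq:bias}. Since $b^4+\sigma=o(b^2)$ in this range, the kernel case of their Theorems 2 and 3 cannot hold under the printed hypotheses alone.

Condition \eqref{eq:bias} is thus a real restriction. Suppose that $p$ and $h_0$ have $s$ bounded derivatives on $\cX$ and that $K$ is a compactly supported product kernel of order $s$. Taylor's formula then gives \eqref{eq:bias} on any compact set $\mathcal T$ in the interior of $\cX$. It gives \eqref{eq:bias} in full if $\cX$ is a box, $\theta_0$ is a coordinate vector and $\epsilon_i$ is independent of $X_i$. In other designs one can sum $\hat Q$ only over $X_i\in\mathcal T$, with $\mathcal T$ a convex neighborhood of $0$. Our proofs then apply with $w$, $\omega$ and the integrands over $H$ in $V$ and $\Omega$ multiplied by $\ind_{\mathcal T}$, with $G$ unchanged, and with the first stage evaluated only on $\mathcal T$.

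\section{Conclusion}\label{sec:conclusion}

The RMS estimator can be analyzed much as a sample quantile is, through a first-order condition made of monotone counts. The first stage enters only through Condition L, so one argument serves for kernels and series, and for the rate and the limit law.

We have not treated CGW's multi-index extension, their Theorem 4. It rests on a quadratic expansion of rank $d-1$, which needs further hypotheses. In their two-index simulation design, for instance, a $\theta$ at distance $\delta$ from $\theta_0$ incurs a loss only where both indexes are $O(\delta)$, and that loss is $O(\delta)$. The population criterion therefore falls by only $O(\delta^3)$.

\begin{thebibliography}{99}
\bibitem{Ba} Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37, 577--580.
\bibitem{Be} Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. \emph{Journal of Econometrics}, 186, 345--366.
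\bibitem{CSA} Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
\bibitem{CC} Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188, 447--465.
\bibitem{CG} Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.
\bibitem{CGW} Chen, X., Gao, W. Y. and Wen, L. (2025). ReLU-based and DNN-based generalized maximum score estimators. arXiv:2511.19121.
\bibitem{Co} Collobert, R., Sinz, F., Weston, J. and Bottou, L. (2006). Trading convexity for scalability. \emph{Proceedings of the 23rd International Conference on Machine Learning}, 201--208.
\bibitem{DvK} Delsol, L. and Van Keilegom, I. (2020). Semiparametric M-estimation with non-smooth criterion functions. \emph{Annals of the Institute of Statistical Mathematics}, 72, 577--605.
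\bibitem{GX} Gao, W. Y. and Xu, S. (2022). Two-stage maximum score estimator. arXiv:2009.02854.
\bibitem{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\bibitem{Hor} Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica}, 60, 505--531.
\bibitem{Hu} Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium}, 1, 221--233.
\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46, 33--50.
\bibitem{Liu} Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
\bibitem{M75} Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics}, 3, 205--228.
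\bibitem{M85} Manski, C. F. (1985). Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics}, 27, 313--333.
\bibitem{Ne} Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory}, 10, 233--253.
\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 389--434.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Main Proofs}

We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 1.4). If $\xi_j$ are independent, centered, symmetric $k\times k$ matrices with $\|\xi_j\|\le L$ and $\|\sum_j\E\xi_j^2\|\le v$ in operator norm, then $\PP(\|\sum_j\xi_j\|\ge t)\le2k\exp\{-t^2/(2v+2Lt/3)\}$. Since $a\to0$, it follows that for admissible $\varphi$ and a large enough $C$,
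\begin{equation}\label{eq:bern}
\PP\Bigl(\Bigl|\frac1n\sum_j\varphi(W_j)\Bigr|>Ca\Bigr)\le n^{-2}.
\end{equation}
The same holds with one term omitted, and for symmetric matrices of size $k\le n$ that are admissible in operator norm.

Note also that $h_0(x)=\int_0^uf(\epsilon|x)\,d\epsilon$. Hence $h_0$ is Lipschitz on $\cX$, has the sign of $u$, and satisfies $|h_0(x)-f(0|x)u|\le Cu^2$.

\subsection{Proof of Lemma \ref{lem:foc}}

(i) Let $v\perp\hat\theta$ be a unit vector. The right derivative of $\hat Q(\hat\theta\cos t+v\sin t)$ at $t=0$ is nonpositive. By \eqref{eq:identity}, it equals
\[
v'(S_1-S_0)+\frac1n\sum_{i:\,X_i'\hat\theta+\hat h(X_i)=0}[X_i'v]_+-\frac1n\sum_{i:\,X_i'\hat\theta=0}[X_i'v]_+ .
\]
The first sum is nonnegative. The second has fewer than $d$ terms, because almost surely any $d$ of the $X_i$ are linearly independent. Thus $v'(S_1-S_0)\le d/n$ for every such $v$.

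(ii) Let $Q(\theta):=\E g(X'\theta,h_0(X))$. As $g$ is Lipschitz, replacing $\hat h$ by $h_0$ changes $\hat Q$ uniformly by $o_p(1)$, and the law of large numbers on finite nets of the sphere gives $\sup_\theta|\hat Q-Q|=o_p(1)$. For a unit vector $\theta\ne\theta_0$, the cone $\{(x'\theta)(x'\theta_0)<0\}$ has positive probability, so $Q(\theta)<Q(\theta_0)$ by the second expression in \eqref{eq:identity}. Since $Q$ is continuous and the sphere is compact, $\Delta=o_p(1)$.\qed

\subsection{Proof of Lemma \ref{lem:first}}

\subsubsection*{Kernel first stage}

Take
\[
\psi(x,W):=\frac{K_b(X-x)\{Y-h_0(x)\}-m_b(x)}{p_b(x)} .
\]

(i) We have $p\le M$ and $\|K(\cdot+v)-K\|_q\le\|v\|\,\|\nabla K\|_q$ for $q=1,2,\infty$. So both $K_b(X-x)$ and $b\{K_b(X-x)-K_b(X-\tilde x)\}/\|x-\tilde x\|$ have supremum and second moment at most $Cb^{-d}$, and first absolute moment at most $C$. In particular $p_b$ is $C/b$-Lipschitz. The factor $\{Y-h_0(x)\}/p_b(x)$ is therefore bounded and $C/b$-Lipschitz in $x$. Multiplying by it and centering gives (i).

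(ii) Apply \eqref{eq:bern} conditionally on $X_i$ and take a union over $i$. The terms $j=i$ contribute $O(a^2)$, so $\nu_i(X_i)=O_p(a)$ and $\frac1n\sum_jK_b(X_j-X_i)=p_b(X_i)+O_p(a)$, uniformly in $i$. Hence, at $x=X_i$ and uniformly in $i$,
\begin{equation}\label{eq:NW}
\hat h-h_0=\frac{m_b+p_b\nu_i+O(a^2)}{p_b+O_p(a)}=\frac{m_b}{p_b}\{1+O_p(a)\}+\nu_i+O_p(a^2).
\end{equation}
Now use \eqref{eq:bias} near $H$, and $|m_b|\le C\int|K(v)|\min(1,b\|v\|)\,dv\to0$ on all of $\cX$.

(iii) Put $\omega_b:=\omega/p_b$ and $\omega_0:=\omega/p$, both zero off $\cX$. Since $h_0=0$ on $H\cap\cX$, the vector $\zeta$ is $Y\int_HK_b(X-z)\omega_b(z)\,dz$ minus its mean, which is bounded. Using $Y^2=\frac14$ and substituting $X=z+bt\theta_0$, we get
\begin{gather*}
\Omega_n=\frac14\int_\R\int_HA_b(z,t)A_b(z,t)'\,p(z+bt\theta_0)\,dz\,dt+O(b),\\
A_b(z,t):=\int_HK(v+t\theta_0)\,\omega_b(z-bv)\,dv .
\end{gather*}
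By Assumption \ref{as:model}(d) and the continuity of translation in $L^1(H)$, we have $p(\cdot+bv)\to p$ in $L^1(H)$ for each $v\in\R^d$. This gives in turn $p_b\to p$, $\omega_b\to\omega_0$ and $A_b(\cdot,t)\to G(t)\omega_0$, all in $L^1(H)$. Since $p$ is bounded with bounded support and $\|A_b(z,t)\|\le C(1+|t|)^{-2}$, dominated convergence shows that $\Omega_n$ tends to \eqref{eq:Omega}.

\subsubsection*{Series first stage}

Let $e:=Y-h_0(X)$ and take $\psi(x,W):=B(x)'B(X)e$.

(i) The bounds on $\phi$ and the Gram matrix give $\|B(x)\|\le Cb^{-d/2}$ and $\|B(x)-B(\tilde x)\|\le Cb^{-d/2-1}\|x-\tilde x\|$. Together with $|e|\le1$, $\E[e\mid X]=0$ and $\E BB'=I$, these give (i).

(ii) Let $\Gamma:=\frac1n\sum_jB(X_j)B(X_j)'$. The matrix $BB'-I$ is admissible, so $\|\Gamma-I\|=O_p(a)$ by \eqref{eq:bern}. When $\Gamma$ is invertible,
\[
\hat h(x)-h_0(x)-\nu(x)=(\Pi_nh_0-h_0)(x)+\sum_j\alpha_j(x)e_j,\qquad
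\alpha_j(x):=\tfrac1nB(x)'(\Gamma^{-1}-I)B(X_j).
\]
The first term is at most $(1+\|\Pi_n\|_\infty)O(b^s)=O_p(b^s)$. For the second, uniformly in $x$,
\[
\sum_j\alpha_j(x)^2\le\tfrac1n\|B(x)\|^2\,\|\Gamma^{-1}-I\|^2\,\|\Gamma\|=O_p(a^4/\log n).
\]
Given $X_1,\dots,X_n$, the $e_j$ are independent and centered, and each lies in an interval of length one. Hoeffding's (1963) inequality therefore bounds the conditional probability of $|\sum_j\alpha_je_j|>t$ by $2\exp(-2t^2/\sum_j\alpha_j^2)$. Taking $t^2=(\log n)\sum_j\alpha_j^2$ and a union over $x=X_1,\dots,X_n$ shows that the second term is $O_p(a^2)$ uniformly over the sample points. Finally, $|\nu-\nu_i|\le Ca^2$, and $\max_i|\nu_i(X_i)|=O_p(a)$ by \eqref{eq:bern}.

(iii) Here $\zeta=A'B(X)e$, which gives \eqref{eq:OmegaSeries} and $\|\Omega_n\|\le b\|A\|^2$. Let $q=\alpha'B$ with $\|\alpha\|=1$, and suppose without loss of generality that $\theta_{01}\ne0$. For fixed $x_{-1}$, the function $q(\cdot,x_{-1})$ lies in the span of $\phi$, so $\sup_{x_1}q^2\le CJ\int_{\mathcal I}q^2dx_1$ by Cauchy--Schwarz. Parametrizing $H$ by $x_{-1}$, we get
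\[
\|A'\alpha\|^2\le C\int_{H\cap\cX}q^2dz\le CJ\int_{\mathcal I^d}q^2dx\le CJ\,\E q(X)^2=CJ,
\]
where the last inequality is the bound on the Gram matrix. Hence $\|\Omega_n\|\le C$.\qed

\subsection{Proof of Lemma \ref{lem:count}}

(i) For a function $c$ on $H$, let $T_c(x):=w(x)[\chi(u+c(z))-\ind\{u>0\}]$ and $PT_c:=\int T_c\,p\,dx$. Put $c_i:=\mu_i+\tau$ and $\xi_i:=T_{c_i}(X_i)-PT_{c_i}$. Since $|\mu-\mu_i|\le Ca^2$,
\[
D(\tau)=\frac1n\sum_i\xi_i+\frac1n\sum_i\Bigl(PT_{c_i}-\int_Hc_i\,wp\,dz\Bigr)+O(a^2).
\]

\emph{The first sum.} Let $c_{12}$ omit both $W_1$ and $W_2$, and define $\tilde\xi_1,\tilde\xi_2$ like $\xi_1,\xi_2$ but with $c_{12}$. Both $\xi_1$ and $\tilde\xi_1$ have mean zero given $(W_j)_{j\ne1}$, and $\tilde\xi_2$ does not involve $W_1$. So $\E\xi_1\tilde\xi_2=\E\tilde\xi_1\tilde\xi_2=0$, and likewise $\E\tilde\xi_1\xi_2=0$. By Cauchy--Schwarz, symmetry and \eqref{eq:chi2},
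\begin{align*}
\E\xi_1\xi_2=\E(\xi_1-\tilde\xi_1)(\xi_2-\tilde\xi_2)
&\le\E P(T_{c_1}-T_{c_{12}})^2\\
&\le\frac C{a^2}\sup_z\E\{c_1(z)-c_{12}(z)\}^2\le\frac{Cb^{-d}}{a^2n^2}\le\frac Cn .
\end{align*}
The $\xi_i$ are bounded and exchangeable, so $\E(\frac1n\sum_i\xi_i)^2\le C/n$.

\emph{The second sum.} By \eqref{eq:chi2}, its $i$th term is
\[
\int_\R\int_H\bigl[\chi(u+c_i(z))-\ind\{u>0\}\bigr]\bigl[(wp)(z+u\theta_0)-(wp)(z)\bigr]\,dz\,du .
\]
The first bracket is at most one in absolute value and vanishes unless $|u|\le|c_i(z)|+a^2$. Moreover,
\[
\E\mu_i(z)^4\le3n^{-2}(\E\varphi^2)^2+n^{-3}\E\varphi^4\le Ca^4 .
\]
With $r:=a+\|\tau\|_\infty$, Markov's inequality thus bounds the expected absolute value of the first bracket by $C\min(1,r^4/u^4)$. The second bracket has $L^1(H)$ norm at most $C|u|$ by Assumption \ref{as:model}(d). So the expected absolute value of the term is at most $C\int|u|\min(1,r^4/u^4)\,du\le Cr^2$.

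(ii) We may assume $\|\ell\|\le1$. The sum in $D(\tau)$ is nondecreasing in $\tau$, so
\begin{equation}\label{eq:mono}
\tau_-\le\tau\le\tau_+\quad\Longrightarrow\quad|D(\tau)|\le\max_\pm|D(\tau_\pm)|+C\|\tau_+-\tau_-\|_\infty .
\end{equation}
Fix $\eta\in(0,1)$ and a finite $\eta$-net $\mathcal F$ of the unit ball of $\R^{d+1}$. Choose a nonrandom $\bar\rho\to0$ with $\PP(\sigma+\|\hat\gamma\|\le\bar\rho/2)\to1$, and let $\rho$ range over those of $\sigma,2\sigma,4\sigma,\dots$ that are at most $\bar\rho$. By (i) and Markov's inequality, the probability that $|D(\rho\ell'\gamma\pm\eta\rho)|>\eta\rho$ for some $\rho$, some $\gamma\in\mathcal F$ and some sign is at most
\[
C_\eta\sum_\rho\Bigl(\frac{n^{-1/2}+a^2}\rho+\rho\Bigr)\le2C_\eta\Bigl(\frac{n^{-1/2}+a^2}\sigma+\bar\rho\Bigr)\to0 .
\]
Now take the smallest $\rho\ge\sigma+\|\hat\gamma\|$ and a point $\gamma\in\mathcal F$ within $\eta$ of $\hat\gamma/\rho$. Then $\ell'\hat\gamma$ lies between $\rho\ell'\gamma\pm\eta\rho$. By \eqref{eq:mono}, $|D(\ell'\hat\gamma)|\le C\eta(\sigma+\|\hat\gamma\|)$ with probability tending to one, where $C$ does not depend on $\eta$.\qed

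\subsection{Proof of Lemma \ref{lem:score}}

For $z\in H$, let $z^*$ be the nearest point of $\cX$, with ties broken lexicographically. Then $z^*=z$ whenever $p(z)>0$, and $\|X_i-Z_i^*\|\le2|U_i|$. Define
\[
t_i:=\frac{X_i'\hat\theta+\lambda\hat h(X_i)}{1+\lambda f(0|Z_i^*)},\qquad
\tilde t_i:=U_i+\frac{Z_i^{*\prime}\Delta+\lambda\nu_i(Z_i^*)}{1+\lambda f(0|Z_i^*)} .
\]
Apply \eqref{eq:bern} conditionally on $X_i$ and take a union over $i$. By Condition L(i), with probability tending to one,
\[
|\nu_i(X_i)|+|\nu_i(Z_i^*)|\le C_0a,\qquad|\nu_i(X_i)-\nu_i(Z_i^*)|\le C_0|U_i|\,a/b\qquad\text{for all }i.
\]
Put $\delta:=C_0a+R+\|\Delta\|$. By Condition L(ii) and Lemma \ref{lem:foc}(ii), $\delta=o_p(1)$, and we may also assume that $\|\Delta\|+\max_i|\hat h(X_i)-h_0(X_i)|<1/M$.

Suppose first that $|U_i|>\delta$. Then $X_i'\hat\theta+\lambda\hat h(X_i)$ differs from $U_i+\lambda h_0(X_i)$ by less than $|U_i|$: the difference is at most $\delta$ if $|U_i|\le1/M$, and is always less than $1/M$. Since $h_0(X_i)$ has the sign of $U_i$, so does $t_i$. So does $\tilde t_i$, because $|\tilde t_i-U_i|\le\delta$.

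Suppose instead that $|U_i|\le\delta$, where we may assume $\delta\le1/M$. Then
\begin{align*}
|t_i-\tilde t_i|&\le|(X_i-Z_i^*)'\Delta|+|h_0(X_i)-f(0|Z_i^*)U_i|+|\nu_i(X_i)-\nu_i(Z_i^*)|+R\\
&\le C\delta(\delta+a/b)+R .
\end{align*}
In both cases, \eqref{eq:chi1} gives
\begin{equation}\label{eq:sandwich}
\chi(\tilde t_i-\kappa)\le\ind\{t_i>0\}\le\chi(\tilde t_i+\kappa),\qquad\kappa:=C\delta(\delta+a/b)+R+a^2 .
\end{equation}
By \eqref{eq:orders}, $\kappa\le Ca^2/b+R+(R+\|\Delta\|)o_p(1)$, so $\kappa$ is of size $r_n$.

Apply Lemma \ref{lem:count}(ii) with
\[
\varphi(z,\cdot)=\frac{\lambda\psi(z^*,\cdot)}{1+\lambda f(0|z^*)},\qquad
\ell(z)=\Bigl(\frac{z^*}{1+\lambda f(0|z^*)},\,1\Bigr),\qquad\hat\gamma=(\Delta,\pm\kappa).
\]
The arguments of $\chi$ in $D(\ell'\hat\gamma)$ are then exactly $\tilde t_i\pm\kappa$. Since $w\ge0$, \eqref{eq:sandwich} yields
\[
\frac1n\sum_iw(X_i)\bigl[\ind\{t_i>0\}-\ind\{U_i>0\}\bigr]=\int_H\frac{z'\Delta+\lambda\nu(z)}{1+\lambda f(0|z)}\,w(z)p(z)\,dz+r_n .
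\]
Subtracting the case $w=1$ from the case $w=1+x_k$ gives the $k$th coordinate of the claim.\qed

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:normal}}\label{app:thm}

Condition L holds by Lemma \ref{lem:first}, and $\Delta=o_p(1)$ by Lemma \ref{lem:foc}(ii). Let $q:=L_n-V\Delta$. By Lemma \ref{lem:score}, $S_1-S_0=q+r_n$, so the component of $q$ orthogonal to $\hat\theta$ is of size $r_n$ by Lemma \ref{lem:foc}(i). Since $q\in H$, its component along $\hat\theta$ is $\Delta'q=o_p(\|q\|)$. Hence $q=r_n$.

The matrix $V^-V$ is the projection onto $H$, and $\theta_0'\Delta=-\|\Delta\|^2/2$. Multiplying $q=r_n$ by $V^-$ therefore gives
\[
\Delta=V^-L_n+O_p(b^s)+o_p(\sigma+\|\Delta\|).
\]
The vector $L_n/\sigma$ has mean zero and bounded covariance $\Omega_n$. Absorbing the term $o_p(\|\Delta\|)$ into the left side, we obtain $\|\Delta\|=O_p(b^s+\sigma)$, and then \eqref{eq:linear}. If $b\asymp n^{-1/(2s+1)}$, then $nb^{2d+1}\asymp n^{2(s-d)/(2s+1)}$, so \eqref{eq:band} holds for $s>d$. This proves Theorem \ref{thm:rate}.

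If $b=o(n^{-1/(2s+1)})$, then $b^s=o(\sigma)$ and $\Delta/\sigma=V^-L_n/\sigma+o_p(1)$. The independent summands $\zeta(W_j)/(n\sigma)$ of $L_n/\sigma$ are bounded by $C(nb^{2d-1})^{-1/2}\to0$, and their covariances sum to $\Omega_n\to\Omega$. Lindeberg's theorem gives $L_n/\sigma\overset{d}{\longrightarrow}\mathcal N(0,\Omega)$, which proves Theorem \ref{thm:normal}.\qed

\section{Proof of Proposition \ref{prop:example}}

This example is not used in the proofs above.

\emph{The kernel.} For an even univariate kernel $k$ and $y\ge0$, put $N(y):=\int_{-y}^\infty tk(t)\,dt$, $T(y):=\int_{-y}^\infty k(t)\,dt$ and $m:=N/T$. First consider $k_0(t):=\frac{15}{32}(1-t^2)(3-7t^2)\ind\{|t|\le1\}$, which has order four and fourth moment $-1/21$. Here $N(y)=\frac5{64}(1-y^2)^2(1-7y^2)\ind\{y\le1\}$, which integrates to zero and changes sign only at $y_0=1/\sqrt7$. The function $T$ first increases from $\frac12$, up to a point beyond $y_0$, and then decreases to $1$. Also $T(y_0)=\frac12+\frac{67}{56\sqrt7}<1$. So $T(y)-T(y_0)$ has the sign of $y-y_0$, and
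\[
\int_0^\infty m=\int_0^\infty N(y)\Bigl\{\frac1{T(y)}-\frac1{T(y_0)}\Bigr\}dy>0 .
\]
Now take $k:=(1+L^{-3})k_0-L^{-4}k_0(\cdot/L)$, which has order four and fourth moment $(L-1-L^{-3})/21$. As $L\to\infty$, its $N$ and $T$ converge to those of $k_0$, in $L^1$ and uniformly respectively. Fix $L$ so large that the fourth moment is positive, $T\ge\frac13$ and $\int_0^\infty m>0$. Let $K(v):=k(v_1)k(v_2)$.

\emph{The model.} Let $X$ be uniform on $[-r,r]\times[-2r,2r]$, with $r=\frac13$ and constant density $p$, and let $\theta_0=(1,1)'/\sqrt2$. Let $\epsilon$ be independent of $X$, with an even, positive, smooth density that has bounded derivatives and equals $\frac14$ on $[-1,1]$. Then $h_0(x)=u/4$, and for small $b$ we have $p_b\ge p/9$ and $m_b=O(b)$ on $\cX$. In the strip $|x_1+x_2|\le r/2$, only the edges $x_1=\pm r$ cause bias, and
\[
\frac{m_b(x)}{p_b(x)}=\frac{b\,\beta(x_1)}{4\sqrt2},\qquad\beta(x_1):=m\Bigl(\frac{r+x_1}b\Bigr)-m\Bigl(\frac{r-x_1}b\Bigr).
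\]

Suppose that $\Delta=o_p(b^2)$. The expansion \eqref{eq:NW} did not use \eqref{eq:bias}, and $a=o(b^2)$ for the stated bandwidths. So, uniformly over the sample points $x$ in the strip,
\[
x'\hat\theta+\hat h(x)=\frac5{4\sqrt2}\Bigl(x_1+x_2+\frac{b\beta(x_1)}5\Bigr)+o_p(b^2),\qquad x'\hat\theta=\frac{x_1+x_2}{\sqrt2}+o_p(b^2).
\]
Outside the strip, both quantities have the sign of $u$ at all sample points, with probability tending to one. With probability tending to one, the remainders are also bounded by a nonrandom sequence of order $o(b^2)$. By Markov's inequality, dropping them changes the signs for only a fraction $o_p(b^2)$ of the sample. Let $v:=(1,-1)'$. Since $n^{-1/2}=o(b^2)$, Chebyshev's inequality now gives
\begin{align*}
v'(S_1-S_0)&=p\int_{-r}^r\int_{-x_1-b\beta(x_1)/5}^{-x_1}(x_1-x_2)\,dx_2\,dx_1+o_p(b^2)\\
&=-\frac45\,p\,r\,b^2\int_0^\infty m+o_p(b^2).
\end{align*}
On the other hand, $v'\hat\theta=v'\Delta$ and $\|S_1-S_0\|\le1$, so Lemma \ref{lem:foc}(i) gives $|v'(S_1-S_0)|\le\sqrt2(\|\Delta\|+2/n)=o_p(b^2)$. This is a contradiction.\qed

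\end{document}
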